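# Approximating Chance Constraints on I.I.D. Cumulative Demand Takes Θ(log d log log d) Binary Variables in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing set formulation of a chance-constrained program spends one binary variable on each scenario. We determine how many such variables are needed when the right-hand side is the cumulative demand over $d$ periods. Fix risk levels $0<\tau<\tau'<1$, and suppose the demands are independent, with a bounded number of laws up to translation. No moment assumption is made. We show that $O(\log d\log\log d)$ sampled scenarios give, with any fixed confidence, a feasible set lying between the true feasible sets at levels $\tau$ and $\tau'$. The $d$ mixing sets can also be merged into $O(\log d\log\log d)$ of them.

This number of scenarios is necessary for i.i.d. demands from every nondegenerate law with a finite third moment. For a suitable law depending on $d$, every mixed-integer convex formulation with the same guarantee needs this many integer variables. Consequently, chance-constrained linear programs with such right-hand sides can be solved, with the risk relaxed from $\tau$ to $\tau'$, by sampling and $d^{O(\log\log d)}$ linear programs. Under the randomized Gap Exponential Time Hypothesis, the order of this exponent is optimal for some fixed $\tau<\tau'$.

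## 1 Introduction

Service level requirements in planning models lead to the chance-constrained program (CCP)

$$\min\{c^Tx:\ x\in\mathcal P,\ y=Ax,\ \mathbb P(y\ge\xi)\ge1-\tau\},$$

where $\xi$ is a random vector in $\mathbb R^d$ and $\mathcal P$ collects the deterministic constraints. For integer indices we write $[i,j]=\{i,\dots,j\}$. Let

$$V(y)=\mathbb P(\xi\not\le y),\qquad \mathcal Y_\tau=\{y\in\mathbb R^d:V(y)\le\tau\}.$$

The usual approach draws independent scenarios $\xi^1,\dots,\xi^n$, which may be taken nonnegative after a translation. It then replaces the chance constraint by an intersection of $d$ mixing sets with a cardinality constraint [18],

$$\mathcal Q=\Big\{(y,z)\in\mathbb R^d\times\{0,1\}^n:\ \sum_{i=1}^nz_i\le\rho n,\ \ y_t\ge\xi^i_t(1-z_i)\ \ \forall t,i\Big\},\tag{1}$$

where $\rho<1$. Let $\hat V(y)$ be the fraction of scenarios with $\xi^i\not\le y$. The projection of $\mathcal Q$ on $y$ is $\{y:\hat V(y)\le\rho\}$. It is a union of at most $2^n$ *orthants*, that is, sets of the form $v+\mathbb R^d_+$.

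Strong inequalities for $\mathcal Q$ and its rows were derived in [1, 4, 10, 11, 18, 22]. To treat several rows together, Küçükyavuz [11] aggregates them by weighted sums, while Zhao, Huang and Zeng [22] blend inequalities of the individual rows. The test problem in [22] is static probabilistic lot-sizing (see also [8, 14]). There

$$\xi_t=X_1+\dots+X_t\qquad\forall t\in[1,d],\tag{2}$$

and the demands $X_t$ are independent and identically distributed (i.i.d.). In those experiments, doubling $n$ makes the instances much harder.

These polyhedral studies take the scenarios as given, so they leave open how many rows and binary variables the model (2) requires. The general sampling guarantees grow at least linearly with $d$ or with the number of decision variables [2, 12, 17], and in lot-sizing both are of the order of the horizon. The alternative of listing $p$-efficient points [21] may require exponentially many orthants.

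We say that a set $\mathcal Y$ is a *$(\tau,\tau')$-approximation* if $\mathcal Y_\tau\subseteq\mathcal Y\subseteq\mathcal Y_{\tau'}$. Optimizing over such a set gives a solution with risk at most $\tau'$ and cost at most the optimum of CCP, whatever $c$, $A$ and $\mathcal P$ are. For (2) with i.i.d. demands and fixed $0<\tau<\tau'<1$, we show that the number of integer variables needed for a $(\tau,\tau')$-approximation is, in the worst case over demand laws,

$$\Theta(\log d\,\log\log d).$$

The upper bound is attained by formulation (1) itself, for every law. The lower bound applies to all mixed-integer convex formulations, of any size. We also obtain a randomized $d^{O(\log\log d)}$ algorithm for the risk-relaxed problem with arbitrary linear constraints, and a matching conditional lower bound for one pair of risk levels. The constants are large, and the results are asymptotic in $d$.

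Several ingredients have classical sources. The quantity $\log d\log\log d$ counts the nearly independent extremes of a normalized random walk in the Darling–Erdős theorem [3], which requires moment conditions. Our distribution-free upper bound uses Ottaviani's first-passage argument, a correlation bound of Dembo, Kagan and Shepp [5], and a deletion argument in the spirit of the local tail bounds in [6]. The lower bound on integer variables uses a modular version of the midpoint argument of Lubin, Vielma and Zadik [16].

Section 2 shows that consecutive rows can be merged. Section 3 derives the formulations, and Section 4 proves the lower bounds. Section 5 treats computational complexity, and Section 6 concludes.

## 2 Merging mixing sets of consecutive periods

In this section we enclose $\xi$ between two random vectors of much smaller dimension whose distribution functions nearly agree.

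**Definition 1** *The vector $\xi$ in (2) has* $r$ types *if $X_1,\dots,X_d$ are independent and the law of each is a translate of one of $r$ laws on $\mathbb R$.*

The types may occur in any order, so additive trends and seasonal patterns are allowed. Throughout, $L=\lfloor\log_2d\rfloor+1$, and $C$ denotes a sufficiently large absolute constant that may change between statements.

**Theorem 2.1** *Let $\xi$ have $r$ types and let $\alpha,\delta\in(0,1)$. There is a partition of $[1,d]$ into*

$$N\le C\,r^9\alpha^{-8}L\ln(2rL/\delta)$$

*intervals, called blocks, together with constants $b_1,\dots,b_d$ and random vectors $W^-,W^+\in\mathbb R^N$ defined jointly with $\xi$, such that*

$$W^-_B\le\xi_t-b_t\le W^+_B\qquad\text{for every block }B\text{ and }t\in B,\tag{3}$$

$$\mathbb P(W^+\not\le g)\le(1+\alpha)\,\mathbb P(W^-\not\le g)+\delta\qquad\forall g\in(\mathbb R\cup\{+\infty\})^N.\tag{4}$$

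We make two remarks before the proof.

- The vectors $W^-$ and $W^+$ need not be close in mean, since a large demand may occur inside a block. The proof compares their probabilities by shifting time by one block.
- The theorem extends to $k$ items with arbitrary dependence between items, provided each item has $r$ types. Apply it to each item with $\alpha/k$ and $\delta/k$, concatenate the vectors, and add the errors. Taking $\xi$ and $-\xi$ as two items covers two-sided constraints.

In the next two lemmas, $S_t=X_1+\dots+X_t$ is a random walk with an infinite sequence of i.i.d. steps, and $S_0=0$. The *$\eta$-quantile* of a random variable $Z$ is $\ell=\inf\{x:\mathbb P(Z\le x)\ge\eta\}$. It satisfies

$$\mathbb P(Z<\ell)\le\eta\le\mathbb P(Z\le\ell).$$

The first lemma treats a window over which time doubles.

**Lemma 2.1** *Let $0<\eta\le1/8$, let $m,k$ be positive integers, and let $\ell_i$ be the $\eta$-quantile of $S_i$. For $a\in[m,2m-1]$, let $B_a=[ak,(a+1)k-1]$ and $g_a\in\mathbb R\cup\{+\infty\}$, and put*

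$$R_t=S_t+\ell_{(a+1)k-t}\qquad\forall t\in B_a.$$

*Then the events*

$$H^+=\{\exists a:\max_{t\in B_a}R_t>g_a\},\qquad H^-=\{\exists a:\min_{t\in B_a}R_t>g_a\}$$

*satisfy $\mathbb P(H^+)\le(1+4\eta)\,\mathbb P(H^-)+2e^{-\eta^4m/2}$.*

**Proof** Let $\lambda$ be the $\eta^2$-quantile of $S_k$, and define

$$F=\{\exists a:S_{(a+1)k}>g_a\},\qquad F'=\{\exists a:S_{ak}+\lambda>g_a\}.$$

We pass from $H^+$ to $F$, then to $F'$, and then to $H^-$.

First, condition on the earliest $t$ with $R_t>g_a$, where $t\in B_a$. This conditioning involves only $X_1,\dots,X_t$. With conditional probability at least $1-\eta$ we have $S_{(a+1)k}-S_t\ge\ell_{(a+1)k-t}$, and then $F$ occurs. Hence

$$(1-\eta)\,\mathbb P(H^+)\le\mathbb P(F).\tag{5}$$

Next, let $Z_i=S_{ik}-S_{(i-1)k}$. These variables are i.i.d., and $\pi=\mathbb P(Z_i\le\lambda)\ge\eta^2$. For $i\in[1,m+1]$, let

$$F_i=\{\exists a:S_{(a+1)k}-Z_i+\lambda>g_a\}.$$

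Since $a\ge m$, every sum $S_{(a+1)k}$ contains the term $Z_i$. Deleting this term leaves an i.i.d. sequence. So $F_i$ is independent of $Z_i$, and $\mathbb P(F_i)=\mathbb P(F')$. Moreover, $F\cap\{Z_i\le\lambda\}\subseteq F_i\cap\{Z_i\le\lambda\}$. If $M$ counts the indices $i\le m+1$ with $Z_i\le\lambda$, it follows that

$$\mathbb E[M\mathbf 1_F]\le(m+1)\pi\,\mathbb P(F').$$

By the Chernoff bound, $M\ge(1-\eta)(m+1)\pi$ except with probability at most $e^{-\eta^4m/2}$. Therefore

$$(1-\eta)\big(\mathbb P(F)-e^{-\eta^4m/2}\big)\le\mathbb P(F').\tag{6}$$

Finally, we claim that

$$\mathbb P\big(\exists i\in[0,k-1]:S_i+\ell_{k-i}<\lambda\big)\le\eta.\tag{7}$$

Given the first such $i$, we have $S_k-S_i\le\ell_{k-i}$ with probability at least $\eta$, and then $S_k<\lambda$. As $\mathbb P(S_k<\lambda)\le\eta^2$, the claim follows.

Now condition on the first $a$ with $S_{ak}+\lambda>g_a$, and apply (7) to the steps after time $ak$. With probability at least $1-\eta$, every $t\in B_a$ has $R_t\ge S_{ak}+\lambda>g_a$. Thus

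$$(1-\eta)\,\mathbb P(F')\le\mathbb P(H^-).\tag{8}$$

The lemma follows from (5), (6), (8) and $(1-\eta)^{-3}\le1+4\eta$. □

There are up to $L$ windows, and we must keep their relative errors from accumulating. We use the following consequence of the Cauchy–Schwarz inequality, here and later. If $U\ge0$ has mean $s$ and variance at most $Ks$, with $K>0$, then

$$\mathbb P(U>0)\ge\frac{s}{s+K}.\tag{9}$$

**Lemma 2.2** *For finitely many integers $j\ge0$, let $H_j$ be an event determined by $(S_t:2^j\le t<2^{j+1})$. If $v=\mathbb P(\bigcup_jH_j)<1$, then $\sum_j\mathbb P(H_j)\le8v/(1-v)$.*

**Proof** Put $p_j=\mathbb P(H_j)$ and fix $i<j$. Split $X_1,\dots,X_{2^j}$ into $2^{j-i-1}$ consecutive groups of size $2^{i+1}$, and let

$$G_h=\mathbb P(H_j\mid\text{group }h)-p_j.$$

The $G_h$ are independent and have mean zero. They are identically distributed, because $H_j$ is symmetric in the first $2^j$ steps. Expanding the square gives

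$$0\le\mathbb E\Big(\mathbf 1_{H_j}-p_j-\sum_hG_h\Big)^2=\operatorname{Var}(\mathbf 1_{H_j})-\sum_h\mathbb EG_h^2.$$

So $\mathbb EG_1^2\le2^{-(j-i-1)}p_j$, which is the bound in [5]. The event $H_i$ depends only on the first group, hence

$$\operatorname{Cov}(\mathbf 1_{H_i},\mathbf 1_{H_j})=\mathbb E[\mathbf 1_{H_i}G_1]\le2^{-(j-i-1)/2}\sqrt{p_ip_j}.$$

Let $s=\sum_jp_j$. Since $2\sqrt{p_ip_j}\le p_i+p_j$, the variance of $\sum_j\mathbf 1_{H_j}$ is at most $(1+2\sum_{h\ge0}2^{-h/2})s\le8s$. By (9), $v\ge s/(s+8)$. □

**Proof of Theorem 2.1** We first treat a single walk $(S_t:t\in[0,d])$. Put $\eta=\alpha^2/64$, and let $m$ be the least power of two with $m\ge2\eta^{-4}\ln(2L/\delta)$.

Each $t<m$ forms its own block, with $b_t=0$ and $W^\pm=S_t$. For each $j$ with $m\le2^j\le d$, divide $[2^j,2^{j+1}-1]$ into $m$ blocks as in Lemma 2.1, with $k=2^j/m$. The last window may extend beyond $d$. On each of these blocks put $b_t=S_t-R_t$, which is a constant, and let $W^-$ and $W^+$ be the minimum and maximum of $R_t$. There are at most $m(L+1)$ blocks, and (3) holds.

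Fix $g$ and let $v=\mathbb P(W^-\not\le g)$. If $v\ge1/(1+\alpha)$, then (4) is trivial. Otherwise $1-v\ge\alpha/2$. Let $H_j^-\subseteq H_j^+$ be the events of Lemma 2.1 for window $j$. The two lemmas give

$$\begin{aligned}\mathbb P(W^+\not\le g)-v&\le\sum_j\big(\mathbb P(H_j^+)-\mathbb P(H_j^-)\big)\\&\le4\eta\cdot\frac{8v}{1-v}+2Le^{-\eta^4m/2}\le\alpha v+\delta.\end{aligned}$$

Now let $\xi$ have $r$ types. Remove the translations, and extend the demands of each type by independent copies. Then

$$\xi_t=\mu_t+\sum_{j=1}^rS^j_{n_j(t)},$$

where $\mu_t$ is a constant, the $S^j$ are independent random walks, and $n_j(t)$ counts the demands of type $j$ up to period $t$. Apply the first part to each $S^j$ with $\alpha/(2r)$ and $\delta/(2r)$. This gives constants $b^j$ and vectors $W^{j,\pm}$ determined by $S^j$.

Start a new block of $[1,d]$ whenever some $n_j(t)$ enters a new block of its walk. The number of blocks is at most the sum of the numbers for the $r$ walks, which gives the stated bound on $N$. For a block $B$, let $B(j)$ be the block of walk $j$ that contains $n_j(t)$ for all $t\in B$. Then (3) holds with

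$$b_t=\mu_t+\sum_jb^j_{n_j(t)},\qquad W_B^\pm=\sum_jW^{j,\pm}_{B(j)}.$$

To prove (4), replace $W^{j,+}$ by $W^{j,-}$ for one $j$ at a time. Conditionally on the other walks, the events before and after a replacement are $\{W^{j,+}\not\le g'\}$ and $\{W^{j,-}\not\le g'\}$ for one vector $g'$. Indeed, $g'_{B'}$ is the minimum, over all $B$ with $B(j)=B'$, of $g_B$ less the other summands, with an empty minimum equal to $+\infty$. The single-walk bound therefore applies at each step, and

$$\mathbb P(W^+\not\le g)\le\Big(1+\frac\alpha{2r}\Big)^r\Big(\mathbb P(W^-\not\le g)+\frac\delta2\Big)\le(1+\alpha)\,\mathbb P(W^-\not\le g)+\delta.\qquad\square$$

## 3 Formulations derived from sampling

The sets $\{w\in\mathbb R^N:w\not\le g\}$ form a class of VC dimension $N$. For this class, the relative approximation theorem of Li, Long and Srinivasan takes the following form.

**Theorem 3.1 ([12]; see also [9])** *Let $W$ be a random vector in $\mathbb R^N$, let $\alpha,\tau,\beta\in(0,1)$, and put $v(g)=\mathbb P(W\not\le g)$. Let $\hat v(g)$ be the corresponding frequency among*

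$$n\ge\frac{C}{\alpha^2\tau}\Big(N\ln\frac2\tau+\ln\frac2\beta\Big)$$

*independent samples. With probability at least $1-\beta$, we have $|\hat v(g)-v(g)|\le\alpha\max\{v(g),\tau\}$ for all $g$.*

Applied directly to $\xi$, this asks for order $d$ scenarios. We apply it to $W^\pm$ instead.

**Theorem 3.2** *Let $\xi$ have $r$ types and let $\varepsilon,\tau,\beta\in(0,1)$. If*

$$n\ge\frac{C}{\varepsilon^2\tau}\Big(\frac{r^9}{\varepsilon^8}\,L\,\ln\frac{2rL}{\varepsilon\tau}\,\ln\frac2\tau+\ln\frac2\beta\Big),$$

*then, with probability at least $1-\beta$,*

$$|\hat V(y)-V(y)|\le\varepsilon\max\{V(y),\tau\}\qquad\forall y\in\mathbb R^d.\tag{10}$$

**Proof** Apply Theorem 2.1 with $\alpha=\varepsilon/5$ and $\delta=\alpha\tau$. For the analysis, regard each scenario as part of an independent copy of $(\xi,W^-,W^+)$. With probability at least $1-\beta$, the conclusion of Theorem 3.1 holds for both $W^-$ and $W^+$. Assume that it does.

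Given $y$, put $g_B=\min_{t\in B}(y_t-b_t)$. By (3),

$$\{W^-\not\le g\}\subseteq\{\xi\not\le y\}\subseteq\{W^+\not\le g\}.\tag{11}$$

Let $v^\pm$ and $\hat v^\pm$ be the probabilities and frequencies of the two outer events, and put $M=\max\{V(y),\tau\}$. By (4) and (11), we have $v^-\le V(y)\le v^+$ and $v^+-v^-\le2\alpha M$. In particular $v^\pm\le3M$, so $|\hat v^\pm-v^\pm|\le3\alpha M$. Both $\hat v^-$ and $\hat v^+$ are therefore within $\varepsilon M$ of $V(y)$, and $\hat V(y)$ lies between them. □

The same proof allows the rows of a block to be aggregated by a maximum. Put $h_{Bi}=\max_{t\in B}(\xi_t^i-b_t)$, and consider the system

$$y_t\ge b_t+g_B\ \ \forall B,\ t\in B,\qquad z_i=0\Rightarrow g_B\ge h_{Bi}\ \ \forall B,i,\qquad\sum_{i=1}^nz_i\le\rho n,\quad z\in\{0,1\}^n.\tag{12}$$

After a translation, its $(g,z)$ part is a set of the form (1) with $N$ rows. The mixing and blending inequalities of [11, 18, 22] apply to it directly.

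**Corollary 3.2.1** *Fix $r$, $\beta\in(0,1)$ and $0<\tau<\tau'<1$. There are $\rho\in(0,1)$ and $n=O(\log d\log\log d)$ such that, for each $\xi$ with $r$ types, the following hold with probability at least $1-\beta$.*

1. *The projection of (1) on $y$ is a $(\tau,\tau')$-approximation, and it is a union of $d^{O(\log\log d)}$ orthants.*
2. *The projection of (12) on $y$ is a $(\tau,\tau')$-approximation, and (12) has $O(\log d\log\log d)$ mixing sets.*

**Proof** Choose $\varepsilon>0$ with $(1+\varepsilon)\tau\le(1-\varepsilon)\tau'$, and put $\rho=(1+\varepsilon)\tau$. By (10), $V(y)\le\tau$ implies $\hat V(y)\le\rho$, and $V(y)>\tau'$ implies $\hat V(y)>\rho$. This proves part 1.

In (12), the best choice of $g$ is the one used in (11). The frequency of $(h_{Bi})_B\not\le g$ also lies between $\hat v^-$ and $\hat v^+$, so the same argument proves part 2. □

## 4 Lower bounds derived from nearly independent shortages

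A *mixed-integer convex formulation with $k$ integer variables* of a set $\mathcal Y$ is a convex set $\mathcal C$, of any finite dimension, such that

$$\mathcal Y=\{y:(y,v,z)\in\mathcal C\text{ for some real vector }v\text{ and some }z\in\mathbb Z^k\}.$$

**Theorem 4.1** *Fix $0<\tau<\tau'<1$. There is $c_0>0$ such that the following hold for (2) with i.i.d. demands.*

1. *Let the demand law have positive variance and a finite third absolute moment. For all large $d$, a $(\tau,\tau')$-approximation that is a union of orthants uses at least $2^{c_0\log d\log\log d}$ of them.*
2. *For all large $d$ there is a finitely supported law on the nonnegative integers for which every mixed-integer convex formulation of a $(\tau,\tau')$-approximation has at least $c_0\log d\log\log d$ integer variables.*

Part 1 includes the uniform demand law used in [22]. It shows that the number of scenarios in Corollary 3.2.1 has the right order, even if the scenarios and their probabilities may be chosen freely.

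Both parts rest on $N=\Theta(\log d\log\log d)$ shortage events with small covariances. Given $\sigma>0$ and events $E_1,\dots,E_N$, we write

$$\delta=\frac\sigma N,\qquad\Delta=\max_i\sum_{i'\ne i}\max\{\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_{i'}}),0\}.$$

**Proposition 4.1** *Fix $\sigma>0$ and a demand law with mean $0$, variance $1$ and a finite third absolute moment. For all large $d$ there are $N=\Theta(\log d\log\log d)$ events $E_i=\{\xi_{t_i}>u\sqrt{t_i}\}$, with distinct $t_i\le d$, such that*

$$\delta/2\le\mathbb P(E_i)\le2\delta,\qquad\Delta\le C_0\delta.\tag{13}$$

*Here $C_0\ge1$ is an absolute constant.*

**Proof** Let $\Lambda=\ln\ln d$, $N=\lfloor\Lambda(\ln d)/3\rfloor$ and $t_i=\lceil\sqrt d\,e^{i/\Lambda}\rceil$. Choose $u$ so that a standard normal variable exceeds $u$ with probability $\delta$. Then $u^2\sim2\Lambda$.

All $t_i$, and all gaps between them, are at least $\sqrt d/\Lambda-1$. For $i<i'$, apply the Berry–Esseen theorem in turn to the independent variables $\xi_{t_i}$ and $\xi_{t_{i'}}-\xi_{t_i}$. With one of them fixed, $E_i\cap E_{i'}$ is a half-line in the other. So $\mathbb P(E_i)$ and $\mathbb P(E_i\cap E_{i'})$ differ from their values for normal demands by $O(d^{-1/5})=o(\delta/N)$. It suffices to treat normal demands.

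The correlation $\varrho$ of $\xi_{t_i}$ and $\xi_{t_{i'}}$ is $\sqrt{t_i/t_{i'}}\le e^{-(i'-i)/(4\Lambda)}$. By Plackett's identity [20],

$$\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_{i'}})=\int_0^\varrho\frac{e^{-u^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds.$$

For a fixed index, at most $8\Lambda\ln(1/s)$ other indices have correlation at least $s$ with it. Also, $1/(1+s)\ge1/2+(1-s)/4$. Hence

$$\Delta\le2\Lambda e^{-u^2/2}\int_0^1\frac{\ln(1/s)}{\sqrt{1-s}}\,e^{-u^2(1-s)/4}\,ds.$$

For $s\ge1/2$ we have $\ln(1/s)\le2(1-s)$, so this part of the integral is $O(u^{-3})$. The rest is $O(e^{-u^2/8})$. Thus $\Delta=O(e^{-u^2/2}/u)=O(\delta)$, with absolute constants. □

For normal demands $\mathcal Y_\tau$ is convex, so part 2 needs a different law. We construct one for which the shortage probability rises abruptly at each of $N$ thresholds.

**Proposition 4.2** *Fix $\sigma>0$ and $\kappa\in(0,1)$. For all large $d$ there are a finitely supported demand law on the nonnegative integers, $N=\Theta(\log d\log\log d)$ events $E_i$, and an affine map $y(\cdot):\mathbb R^N\to\mathbb R^d$ such that*

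$$\delta\le\mathbb P(E_i)\le(1+\kappa)\delta,\qquad\Delta\le\kappa\delta,\tag{14}$$

*and, whenever $0\le x_i\le1$ for all $i$,*

$$\mathbb P\Big(\bigcup_{i:\,x_i>1/d}E_i\Big)\le V(y(x))\le\kappa\sigma+\sum_{i:\,x_i>0}\mathbb P(E_i).\tag{15}$$

**Proof** Let $\theta\in(0,1/32)$ be a small constant depending on $\kappa$. Put

$$J=\lfloor\tfrac13\log_{16}d\rfloor,\qquad K=\lfloor\tfrac\theta4\ln J\rfloor,\qquad N=JK,\qquad u=\ln(1/\delta).$$

For large $d$ we have $K\le\theta u/4$ and $u=O(\log\log d)$.

Give each period an independent *level* in $[0,2J+1]$, with $\mathbb P(\text{level}\ge j)=16^{-j}$ for $j$ in this range. A period of level $j$ has demand $-d^{2j}$. Adding a constant makes these demands nonnegative and only translates $y$, so we work with the negative values.

*The events.* Fix $j\in[J+1,2J]$. Put $q=1-16^{-j}$ and $p=\frac{15}{16}16^{-j}$, and note that $16^{-j}\le\ln(1/q)\le2\cdot16^{-j}$. The probability that the first $t$ periods contain exactly $\nu$ of level $j$, and none of a higher level, is

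$$f_\nu(t)=\binom t\nu p^\nu q^{t-\nu}.$$

Let $t_0=\lfloor u/\ln(1/q)\rfloor$. We have

$$f_\nu(t+s)\ge f_\nu(t)\,q^s,\tag{16}$$

$$f_\nu(t)\le2^\nu(q+p/2)^t\le2^\nu q^{t/3},\tag{17}$$

$$f_{\nu-1}(t)\le\theta f_\nu(t)\qquad\forall\nu\in[1,K],\ t\ge t_0.\tag{18}$$

Inequality (16) is immediate. Inequality (17) uses the binomial theorem and $q+p/2\le(1+q)/2\le q^{1/3}$, which holds for $q\ge1/2$. For (18), note that $t_0+1\ge16^ju/2$, so

$$\frac{f_\nu(t)}{f_{\nu-1}(t)}=\frac{(t-\nu+1)p}{\nu q}\ge\frac u{4\nu}\ge\frac1\theta.$$

For $\nu\in[1,K]$, let $t_\nu$ be the largest $t$ with $f_\nu(t)\ge\delta$. Since $f_0(t_0)\ge\delta$, (17) and (18) show that $t_\nu$ exists and that $t_\nu\ge t_{\nu-1}$. Let $E_{j,\nu}$ be the event just described, with $t=t_\nu$. By (16) and the maximality of $t_\nu$,

$$\delta\le\mathbb P(E_{j,\nu})\le\delta/q\le(1+\kappa)\delta.$$

By (17), $q^{t_\nu}\ge8^{-\nu}\delta^3\ge\delta^4$. Therefore

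$$16^ju/2-1\le t_\nu\le4u\,16^j\le d.\tag{19}$$

For $\nu<K$, (16) and (18) give $2\delta\ge f_{\nu+1}(t_{\nu+1})\ge q^{t_{\nu+1}-t_\nu}\delta/\theta$, that is,

$$q^{t_{\nu+1}-t_\nu}\le2\theta.\tag{20}$$

By (19) and (20), the $N$ times are distinct, and those of a lower level precede those of a higher level.

*The covariances.* For two events of the same level, (17) and (20) give

$$\mathbb P(E_{j,\nu}\cap E_{j,\nu+h})=f_\nu(t_\nu)\,f_h(t_{\nu+h}-t_\nu)\le2\delta\,(16\theta)^{h/3}.$$

For small $\theta$, these pairs contribute at most $\kappa\delta/2$ to $\Delta$.

Now let $E$ have level $j$ and time $t$, and let $E'$ have level $j+h$ with $h\ge1$. Use primes for the quantities of $E'$. On $E$, none of the first $t$ periods has level $j+h$ or more. Hence, by (16),

$$\mathbb P(E\cap E')=\mathbb P(E)\,f'_{\nu'}(t'-t)\le\mathbb P(E)\,\mathbb P(E')\,(q')^{-t}.$$

By (19) and the convexity of the exponential,

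$$(q')^{-t}\le\exp(16^{1-h}u/2)\le1+16^{1-h}\delta^{-1/2}.$$

The covariance is thus at most $4\cdot16^{1-h}\delta^{3/2}$. These pairs contribute $O(K\delta^{3/2})=o(\delta)$ to $\Delta$, which proves (14).

*The map.* For $i=(j,\nu)$ with time $t$, put $y_t(x)=-(\nu+x_i)d^{2j}$. Set all other coordinates to zero, where no shortage can occur.

Consider this coordinate $t$. If some period up to $t$ has level above $j$, then $\xi_t\le-d^{2j+2}\le y_t(x)$, and there is no shortage at $t$. Otherwise, if $\nu'$ of these periods have level $j$, then

$$\nu'\le-\xi_t/d^{2j}\le\nu'+1/d.$$

A shortage at $t$ means $-\xi_t/d^{2j}<\nu+x_i$. This is impossible if $\nu'>\nu$. If $\nu'=\nu$, which is the event $E_i$, a shortage requires $x_i>0$ and is certain when $x_i>1/d$. By (18), the case $\nu'<\nu$ has probability at most $2\delta\theta/(1-\theta)\le\kappa\delta$. Summing over $i$ proves (15). □

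We also need a counting lemma. Given $G$ disjoint groups of $w$ elements each, a *transversal* is a set consisting of one element from each group.

**Lemma 4.1** *A family that contains more than a fraction $e^{-G/8}$ of all transversals has $w$ members, not necessarily distinct, whose union has at least $wG/4$ elements.*

**Proof** Choose members one at a time. Suppose their current union has fewer than $wG/4$ elements. A uniformly random transversal meets it in fewer than $G/4$ elements on average. By Hoeffding's inequality, it meets the union in at least $G/2$ elements with probability at most $e^{-G/8}$. So some member of the family adds more than $G/2$ new elements. The target is reached within $w$ steps, and we repeat members if necessary. □

**Proof of Theorem 4.1** Suppose events $E_1,\dots,E_N$ satisfy (13). Among any $N/8$ or more of them, the number that occur has mean $s\ge\sigma/16$ and variance at most $(1+2C_0)s$. By (9), we can fix $\sigma$, depending only on $\tau'$, such that

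$$\mathbb P\Big(\bigcup_{i\in I}E_i\Big)>\tau'\qquad\text{whenever }|I|\ge N/8.\tag{21}$$

Fix an integer $w\ge\max\{2,4\sigma/\tau\}$, and form $G=\lfloor N/w\rfloor$ disjoint groups of $w$ indices. For large $d$ we have $wG/4\ge N/8$. Every transversal $T$ satisfies $\sum_{i\in T}\mathbb P(E_i)\le\tau/2$.

For part 1, standardize the law and apply Proposition 4.1. For a transversal $T$, put $y^T_{t_i}=u\sqrt{t_i}$ for $i\in T$. Make the other coordinates so large that their total shortage probability is at most $\tau/2$. Then $y^T\in\mathcal Y_\tau$.

If the approximation had fewer than $e^{G/8}$ orthants, one of them would contain more than a fraction $e^{-G/8}$ of the points $y^T$. It would also contain the coordinatewise minimum of the $w$ points supplied by Lemma 4.1. By (21), this minimum is not in $\mathcal Y_{\tau'}$, a contradiction.

For part 2, apply Proposition 4.2 with $\kappa=\min\{1/2,\tau/(2\sigma)\}$. By (15), $y(\mathbf 1_T)\in\mathcal Y_\tau$ for every transversal $T$. Given a formulation $\mathcal C$ with $k$ integer variables, choose points $(y(\mathbf 1_T),v^T,z^T)\in\mathcal C$ with $z^T\in\mathbb Z^k$.

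Suppose $w^k<e^{G/8}$. Then more than a fraction $e^{-G/8}$ of the vectors $z^T$ lie in one residue class modulo $w$. Average the $w$ points of this class supplied by Lemma 4.1. The average belongs to $\mathcal C$, and its $z$ part is integral. Its $y$ part is $y(\bar x)$, where $\bar x_i\ge1/w>1/d$ for at least $N/8$ indices. By (15) and (21), $V(y(\bar x))>\tau'$, a contradiction. Hence $k\ge G/(8\ln w)$. □

The same argument shows that the bound on the number of types cannot be dropped from Corollary 3.2.1.

**Example 1** Let the demands be independent, with $X_t=d^{2t}$ with probability $\sigma/d$ and $X_t=0$ otherwise. Put $E_t=\{X_t>0\}$ and $y_t(x)=d^{2t}(1+1/d-x_t)$. The events are independent, and $\xi_{t-1}\le d^{2t-1}$. So (14) and (15) hold with $N=d$. With $\sigma$ chosen as above, every mixed-integer convex formulation of a $(\tau,\tau')$-approximation has $\Omega(d)$ integer variables.

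## 5 Computational complexity

In this section $\mathcal P$ is a rational polytope, $A$ and $c$ are rational, and each demand law is given by a finite list of rational values and probabilities. Let $s$ be the length of the input. The *$(\tau,\tau')$-gap problem* is to distinguish instances in which some $x\in\mathcal P$ has $V(Ax)\le\tau$ from instances in which every $x\in\mathcal P$ has $V(Ax)>\tau'$.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [7, 19] in the following form. For some $\gamma\in(0,1)$, no randomized $2^{o(M)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma M$ clauses.

**Theorem 5.1**

1. *Fix $r$ and $0<\tau<\tau'<1$. For right-hand sides with $r$ types, there is a randomized algorithm with running time $d^{O(\log\log d)}\operatorname{poly}(s)$ that does the following with probability at least $2/3$. It either correctly reports that CCP is infeasible, or returns $x\in\mathcal P$ with $V(Ax)\le\tau'$ and cost at most the optimum of CCP at level $\tau$. In particular, it solves the gap problem.*
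2. *Under Gap-ETH, there are constants $0<\tau<\tau'<1$ for which no randomized algorithm solves the gap problem in time $d^{o(\log\log d)}\operatorname{poly}(s)$, even for i.i.d. nonnegative integer demands.*

**Proof** For part 1, draw the scenarios of Corollary 3.2.1 with $\beta=1/4$. Solve the linear program obtained from (1) for each of the at most $2^n$ feasible vectors $z$, and return the best solution. If all these programs are infeasible, report infeasibility.

For part 2, take a formula with $M$ clauses of three literals each. As in the classical reduction to vertex cover, form a graph on the $3M$ occurrences of literals. Join two occurrences if they are in the same clause or are complementary. If the formula is satisfiable, this graph has a vertex cover of size $2M$. In the other case, every vertex cover has at least $(2+\gamma)M$ vertices.

Put $a=2/3+\gamma/6$. Fix a rational $\sigma>0$ so small that there is a rational $\tau'$ with

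$$\tau:=\sigma^2+\tfrac23(1+\sigma)\sigma<\tau'<\frac{a\sigma}{a\sigma+1+\sigma}.$$

Apply Proposition 4.2 with $\kappa=\sigma$ and $d=16^{3J}$, where $J$ is the least integer for which $N=JK\ge3M$. The ratio of consecutive values of $N$ tends to one, so $N=(3+o(1))M$.

Identify the vertices with $3M$ of the indices. Let $\mathcal P$ be defined by $0\le x_i\le1$ for all $i$, and by $x_i+x_{i'}\ge1$ for every edge. One more variable, fixed at one, turns the affine map $y(x)$ into $Ax$. The law has $O(\log d)$ values with $O(\log^2d)$ bits each, and the times $t_\nu$ can be found by exact arithmetic. So the instance is constructed in time $\operatorname{poly}(d)$.

If the formula is satisfiable, let $x$ be the incidence vector of a cover of size $2M\le2N/3$. By (14) and (15), $V(y(x))\le\tau$.

In the other case, take any $x\in\mathcal P$. The set $\{i:x_i\ge1/2\}$ contains a vertex cover, so for large $M$ it has at least $aN$ elements. By (14), the number of the corresponding events that occur has mean at least $a\sigma$, and its variance is at most $1+\sigma$ times its mean. Then (9) and (15) give $V(y(x))>\tau'$.

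Finally, $\log d\log\log d=\Theta(M)$. Both $\operatorname{poly}(d)$ and $d^{o(\log\log d)}$ are therefore $2^{o(M)}$, so an algorithm with the stated running time would contradict Gap-ETH. □

## 6 Conclusion and future research

For i.i.d. cumulative demand and fixed risk levels $\tau<\tau'$, the sampled mixing set formulation gives a $(\tau,\tau')$-approximation with $O(\log d\log\log d)$ binary variables. In the worst case over demand laws, no mixed-integer convex formulation improves on this order. Under Gap-ETH, for some fixed risk levels, enumerating these variables also gives the best possible order of exponent in the running time.

We have not tried to optimize the dependence on $\varepsilon$ and $r$ in Theorem 3.2, and sharper constants are needed before it can guide sample sizes at moderate horizons. It would also be useful to test the merged formulation (12) together with blending inequalities, and to determine whether the bound persists for serially correlated demands or for models with recourse [13, 15].
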